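\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Phib}{\bar\Phi}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Ghat}{\widehat G}
\newcommand{\Hnull}{\mathcal H_0}
\newcommand{\rhob}{\bar\rho_2}
\newcommand{\tstar}{\tau_\ast}
\newcommand{\cstar}{c_\ast}
\newcommand{\chat}{\hat c}
\newcommand{\Db}{\bar D}
\newcommand{\one}{\mathbf 1}
\newcommand{\Err}{\mathcal E}
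\newcommand{\tree}[1]{\langle #1\rangle}

\title{The bias of the Benjamini--Hochberg procedure\\ under arbitrary Gaussian correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two-sided Gaussian tests, \citet{sun2026} expanded the false discovery rate (FDR) of the
Benjamini--Hochberg (BH) procedure in a factor model, letting the number of tests $p$ tend to
infinity and then all loadings tend to zero. We prove an expansion for every finite $p$ and every
correlation matrix. The only assumption we keep is that the population BH threshold is bounded away
from zero. The FDR then differs from $\alpha\pi_0$ by at most a constant times the mean squared
correlation $\rhob$, however large the individual correlations are. The leading term is explicit: a
sum of one kernel over pairs of tests, plus a term produced by coherent shifts of the signals. For
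every $q<5/4$ the remainder is at most a constant times the sum of $\rhob^{\,q}$ and the proportion
of nearly duplicated pairs, and no exponent above $5/4$ is possible. The expansion recovers Sun's
coefficient, gives the exact $1/p$ correction under short-range dependence, and shows that strong
local correlation and a weak global factor can move the FDR in opposite directions. The proof rests
on an approximate leave-one-out identity that needs no conditional independence.
\end{abstract}

\section{Introduction}

We observe $z=\theta+\varepsilon\in\mathbb R^p$, where $\varepsilon\sim N_p(0,\Sigma)$ and
$\Sigma=(\rho_{ij})$ is a correlation matrix, and we apply BH at level $\alpha\in(0,1)$ to the
$p$-values $p_j=2\Phib(|z_j|)$. Let $\pi_0$ be the proportion of zero means. If $\Sigma=I$, the
false discovery proportion (FDP) has mean $\FDR=\alpha\pi_0$ \citep{bh1995,by2001}. We call
$\FDR-\alpha\pi_0$ the \emph{bias}. Correlation can push the FDR above $\alpha$
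\citep{dobriban2026}, by a factor that is unbounded as $\alpha\to0$ \citep{lei2026}. In the other
direction, \citet{wei2026} proves $\FDR=O(\alpha\log(1/\alpha))$ for all $\Sigma$, after
\citet{shang2026} had treated decaying correlations, and \citet{ghosh2026} bound the FDR through the
variance of each statistic given the others.

None of these bounds says how fast the bias vanishes when the correlation is small on average. The
closest result on that question is Theorem~3 of \citet{sun2026}. It takes a model with a fixed number
of factors, bounded loadings and independent residuals, lets $p\to\infty$, and then scales the
loadings to zero. The bias turns out to be of the order of the mean squared correlation, and to be
the sum of a co-movement term and a shift term. In that model every correlation is small, and the
limiting distribution of the $p$-values is a smooth function of the factors. Tightly correlated
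modules, serial dependence and growing numbers of factors are all excluded.

We remove the factor model, the limit in $p$ and the smallness of the individual correlations.
Throughout,
\[
\rhob=\frac1{p^2}\sum_{i,j=1}^p\rho_{ij}^2\ \ge\ \frac1p
\]
is the mean squared correlation of all the statistics, diagonal included. Like Sun, we work in the
dense regime (Assumption~\ref{ass:dense}). We prove the following.

\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item The bound $|\FDR-\alpha\pi_0|\le C\rhob$ for every $p$ and every $\Sigma$, singular matrices
  included (Corollary~\ref{cor:order}).
\item An explicit leading term for the bias and for the standard deviation of the FDP
  (Theorem~\ref{thm:main}). If the off-diagonal correlations stay away from $\pm1$, the error in the
  bias is $O(\rhob^{\,q})$ for every $q<5/4$. This is false for $q>5/4$
  (Proposition~\ref{prop:sharp}).
\item A finite-sample sign theorem that allows large correlations, and a formula for exchangeable
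  designs (Corollary~\ref{cor:sign}). Outside the weak factor model, the formula that is quadratic
  in the correlations can have the wrong sign (Remark~\ref{rem:reversal}).
\item An approximate leave-one-out identity for an arbitrary Gaussian vector (Lemma~\ref{lem:loo}).
\end{enumerate}

The names and the interpretation of the two terms are Sun's. First-order theory for BH under weak
dependence goes back to \citet{storey2004}; central limit theorems for the FDP are proved by
\citet{neuvial2008}, \citet{delattre2016} and \citet{kluger2021}. The role of $\rhob$ and of Hermite
expansions at a \emph{fixed} threshold was found by \citet{efron2007} and \citet{schwartzman2011}.
Our proof iterates the leave-one-out device of \citet{ferreira2006}, and each time regresses the
other statistics on the one left out, as \citet{fithian2022} do. It also uses an inequality of
\citet{chen2015} and a refinement of Riemann sums in the manner of \citet{young1936}.

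\section{The threshold and the pair kernel}\label{sec:kernel}

Write $\Hnull=\{j:\theta_j=0\}$, which we take to be nonempty. Let $\Ghat$ and $\Ghat_0$ be the
empirical CDFs of all the $p$-values and of the null ones. BH rejects the $p$-values that are at most
$\tau=\sup\{t\in[0,1]:\alpha\Ghat(t)\ge t\}$, and $\Ghat(\tau)=\tau/\alpha$. Hence, with $0/0=0$
\citep[Lemma~1]{sun2026},
\begin{equation}\label{eq:identity}
\FDP=\alpha\pi_0\,\Ghat_0(\tau)/\tau .
\end{equation}
Put $c_t=\Phib^{-1}(t/2)$ and $Q(c;\mu,v)=\P(|N(\mu,v)|\ge c)$. The population quantities
\[
G(t)=\frac1p\sum_jQ(c_t;\theta_j,1),\qquad \tstar=\sup\{t:\alpha G(t)\ge t\},\qquad
\cstar=c_{\tstar},\qquad \kappa(t)=\frac{\alpha}{1-\alpha G'(t)}
\]
depend on $\theta$ but not on $\Sigma$.

\begin{assumption}\label{ass:dense}
$\tstar\ge t_0$, for a fixed $t_0>0$.
\end{assumption}

\begin{lemma}\label{lem:transversal}
$G$ is concave. Under Assumption~\ref{ass:dense}, $1-\alpha G'(\tstar)$ is bounded below by a positive
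constant depending only on $\alpha$ and $t_0$.
\end{lemma}

So a transversal crossing need not be assumed. All proofs are in Appendix~\ref{app:proofs}. With
$\He_l$ the probabilists' Hermite polynomials, define for $l\ge1$
\begin{align*}
\psi_l(c;\theta)&=\int_{|\theta+x|\ge c}\He_l(x)\phi(x)\,dx
=(\phi\He_{l-1})(c-\theta)+(-1)^l(\phi\He_{l-1})(c+\theta),
\end{align*}
and $\ell_l(t)=\psi_l(c_t;0)/t$. For a standard normal pair $(\varepsilon_1,\varepsilon_2)$ with
correlation $\rho\in(-1,1)$, the \emph{pair kernel} is
\[
k(\rho,\theta)=\frac{\partial}{\partial t}\,
\P\big(|\theta+\varepsilon_2|\ge\cstar\ \big|\ |\varepsilon_1|\ge c_t\big)\Big|_{t=\tstar}.
\]
It is negative when a more extreme null statistic makes the other test more likely to reject.

\begin{lemma}\label{lem:kernel}
Let Assumption~\ref{ass:dense} hold and let $\rho_0<1$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $k(\rho,\theta)=\sum_{l\ge2\ \mathrm{even}}\ell_l'(\tstar)\,\psi_l(\cstar;\theta)\,\rho^l/l!$.
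  In particular $k$ is even in each argument.
\item $k(\rho,\theta)<0$ whenever $\rho\ne0$ and $|\theta|\le\cstar$.
\item For $|\rho|\le\rho_0$ and all $\theta$, $|k(\rho,\theta)|\le C\rho^2$ and
  $k(\rho,0)\le-\rho^2/C$, where $C=C(\alpha,t_0,\rho_0)$.
\end{enumerate}
\end{lemma}

\section{Expansion for an arbitrary correlation matrix}\label{sec:expansion}

Fix $\rho_0\in[\frac12,1)$. Call $(i,j)$ a \emph{near-duplicate} if $i\ne j$ and $|\rho_{ij}|>\rho_0$,
and let $\nu$ be the number of near-duplicates divided by $p^2$. Put
\[
u_i(t)=\frac1p\sum_j\rho_{ij}\,\psi_1(c_t;\theta_j),\qquad
\mathcal U(t)=\frac1p\sum_{i\in\Hnull}u_i(t)^2 .
\]
The co-movement term and the shift term are
\[
\mathcal C=\frac{\alpha\kappa(\tstar)}{p^2}\sum_{i\in\Hnull}\ \sum_{j:\,|\rho_{ij}|\le\rho_0}k(\rho_{ij},\theta_j),
\qquad
\mathcal S=\frac\alpha2\,\kappa(\tstar)\,\big(\kappa\,\ell_2'\,\mathcal U\big)'(\tstar).
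\]

\begin{theorem}\label{thm:main}
Let $1<q<5/4$. There are constants $C_1=C_1(\alpha,t_0,q)$ and $C_2=C_2(\alpha,t_0,q,\rho_0)$ such
that, for every $p$, every $\theta$ satisfying Assumption~\ref{ass:dense} and every correlation
matrix $\Sigma$,
\begin{align}
\big|\FDR-\alpha\pi_0-\mathcal C-\mathcal S\big|&\le C_1\nu+C_2\,\rhob^{\,q},\label{eq:main}\\
\E\big[\{\FDP-\alpha\pi_0\Ghat_0(\tstar)/\tstar\}^2\big]&\le C_2\,\rhob^{\,q}.\label{eq:fluct}
\end{align}
\end{theorem}

\begin{corollary}\label{cor:order}
Under Assumption~\ref{ass:dense}, for every $p$ and $\Sigma$,
\[
|\FDR-\alpha\pi_0|\le C(\alpha,t_0)\,\rhob,\qquad
\operatorname{sd}(\FDP)=\alpha\Big\{\sum_{l\ge2\ \mathrm{even}}\frac{\ell_l(\tstar)^2}{l!\,p^2}
\sum_{i,j\in\Hnull}\rho_{ij}^l\Big\}^{1/2}+O(\rhob^{\,q/2}).
\]
Moreover $|\mathcal S|\le C(\alpha,t_0)\,\lambda_{\max}(\Sigma)^2/p^2$.
\end{corollary}

Since $p^2\rhob$ is the sum of the squared eigenvalues of $\Sigma$, the shift term matters only when
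one eigenvalue carries a fixed share of that sum. The constants must depend on $t_0$. In the designs
of \citet[Section~2.5]{lei2026}, the null loadings and the proportion of signals tend to zero, so
$\rhob\to0$, and yet the FDR tends to a limit above $\alpha$.

\paragraph{The weak factor model.} In the model of \citet{sun2026}, $\rho_{ij}=\eta^2b_i^\top b_j$ for
$i\ne j$, with bounded vectors $b_j$ and small $\eta$. Then $\nu=0$, $\rhob=O(\eta^4+1/p)$, and
\[
k(\rho_{ij},\theta_j)=\tfrac12\ell_2'(\tstar)\,\psi_2(\cstar;\theta_j)\,\rho_{ij}^2+O(\eta^8),\qquad
\mathcal S=\tfrac\alpha2\kappa^2\big\{(\kappa G''\ell_2'+\ell_2'')\,\mathcal U+\ell_2'\,\mathcal U'\big\},
\]
where we used $\kappa'=\kappa^2G''$. As $p\to\infty$ these give exactly the two terms of order $\eta^4$
in Sun's Theorem~3. The remainder there, $O(\eta^6)$, corresponds to $q=3/2$ and is smaller than what
\eqref{eq:main} gives in that model. It does not survive once a few loadings are allowed to be large.

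\begin{proposition}\label{prop:sharp}
For every $\alpha$ there is $t_0>0$ such that \eqref{eq:main} fails for every $q>5/4$, even among
one-factor matrices with $|\rho_{ij}|\le\frac12$ for all $i\ne j$.
\end{proposition}

\section{The sign of the bias}\label{sec:sign}

\begin{corollary}[Random signs and exchangeable designs]\label{cor:sign}
Let Assumption~\ref{ass:dense} hold, let $1<q<5/4$, and suppose $|\rho_{ij}|\le\rho_0$ for $i\ne j$.
Give the $\theta_j$ independent fair random signs, independently of $\varepsilon$. Constants depend
on $(\alpha,t_0,q,\rho_0)$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $|\theta_j|\le\cstar$ for all $j$, then
  \[\FDR\le\alpha\pi_0-\frac1{Cp^2}\sum_{i\ne j\in\Hnull}\rho_{ij}^2+C\rhob^{\,q}.\]
\item If the $\theta_j$, of any size, are also permuted uniformly at random, then with
  $\bar k(\rho)=p^{-1}\sum_jk(\rho,\theta_j)$,
  \[\FDR=\alpha\pi_0\Big\{1+\frac{\kappa(\tstar)}{p^2}\sum_{i\ne j}\bar k(\rho_{ij})\Big\}+O(\rhob^{\,q}).\]
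\end{enumerate}
\end{corollary}

In (a), BH is strictly conservative once $\rhob$ is small and the pairs of distinct nulls contribute
a fixed share of it. In particular the order $\rhob$ in Corollary~\ref{cor:order} is attained. For
stationary noise with square-summable autocorrelations $\rho(1),\rho(2),\dots$, part (b) gives
\[
\FDR=\alpha\pi_0\Big\{1+\frac{2\kappa(\tstar)}p\sum_{n\ge1}\bar k(\rho(n))\Big\}+o(1/p).
\]

\begin{remark}[The higher modes can reverse the sign]\label{rem:reversal}
Take $\alpha=0.1$, $\pi_0=0.4$, and signals of a common size $\theta$ slightly larger than $2\cstar$.
Such a $\theta$ exists because $\cstar\ge c_\alpha$ decreases continuously in $\theta$. The coefficient
of $\rho^2$ in $\bar k$ is $\frac12\ell_2'(\tstar)\{0.4\,\psi_2(\cstar;0)+0.6\,\psi_2(\cstar;\theta)\}$.
At $\theta=2\cstar$ the braces exceed $0.2\,\cstar\phi(\cstar)$, and $\ell_2'<0$, so a weak factor
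lowers the FDR. On the other hand, \eqref{eq:m} below gives
\[
\lim_{\rho\uparrow1}2\tstar\bar k(\rho)=-0.4+0.6\,\frac{\Phib(\theta-\cstar)-\Phib(\theta+\cstar)}{\Phib(\cstar)},
\]
which is close to $0.2$. With the same means and large $p$, noise made of independent, strongly
correlated pairs therefore raises the FDR above $\alpha\pi_0$.
\end{remark}

\begin{remark}[Near-duplicates]
The term $\nu$ reflects a real discontinuity. Take $n$ independent pairs, with equal means
$|\theta_j|\le\cstar$ and correlation $\rho$ within each pair, and keep $\pi_0$ fixed. For fixed
$\rho\in(0,1)$ the bias is negative and of order $1/n$. Its coefficient stays away from zero as
$\rho\uparrow1$, because $k(\rho,0)\to-1/(2\tstar)$. At $\rho=1$, BH acts as it does on $n$ independent
tests, and the bias is zero.
\end{remark}

\section{An approximate leave-one-out identity}\label{sec:loo}

Theorem~\ref{thm:main} cannot be proved by a Taylor expansion of \eqref{eq:identity}, because $\Ghat$
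is a step function. Already under independence, linearizing a sample quantile leaves an error of
order $p^{-3/4}$ \citep{kiefer1967}, whereas $\rhob=1/p$. We have to show that such errors cancel in
the mean. This section states the steps.

\paragraph{Conventions.} Let $r=\rhob^{1/2}$, so that $1/p\le r^2$. In this section $\Sigma\succ0$ and
$r$ is below a constant depending on $(\alpha,t_0,q,\rho_0)$. Constants $C$ and $O(\cdot)$ depend only
on $(\alpha,t_0,q)$, while $C_\ast$ may also depend on $\rho_0$. \emph{Negligible} means $O(r^n)$ for
every $n$. With $\delta=(5-4q)/20$, put
\begin{gather*}
h=r^\delta,\qquad w=r^{1/2}/h,\qquad \iota=r^{1/2}h^{-10}=r^{2q-2},\qquad \Err=\nu+r^{2q},\\
\Lambda=\log(1/r),\qquad M=\lceil\Lambda^2\rceil,\qquad N=\lceil3/\delta\rceil,\qquad
W=[\cstar-w/h,\ \cstar+w/h].
\end{gather*}
Any factor $C_\ast\Lambda^C$ is then at most $1/h$. We work on the scale of the statistics, with
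\[
T(c)=2\Phib(c)/\alpha,\qquad S(c)=G(2\Phib(c)),\qquad \Db=S-T,
\]
so that $\Db(\cstar)=0$. An \emph{index} is a pair $a=(j,\pm)$, with $Z_a=\pm z_j$ and
$\theta_a=\pm\theta_j$. Its mirror image is $-a=(j,\mp)$, and it is \emph{null} if $j\in\Hnull$.

\paragraph{Weights.} For $\gamma>0$ let $I=[\cstar-\gamma,\cstar+\gamma]$ and
$|g|_n=\sum_{i\le n}\gamma^i\sup_I|g^{(i)}|/i!$. These norms are submultiplicative. Let $\bar f_a$ be the
supremum of $|f|_{2N}$ over the densities $f$ of $N(\mu/\lambda,v/\lambda^2)$ with
$|\lambda-1|,|v-1|,|\mu-\theta_a|\le3\gamma$, and let
\[
\omega_a=(1+14\gamma)\,|1/T'|_{2N}\,\bar f_a/p .
\]
Uniformly in $\theta_a$ we have $\bar f_a=\phi(\cstar-\theta_a)+O(\gamma)$, and so
$\sum_a\omega_a=\alpha G'(\tstar)+O(\gamma)$. By Lemma~\ref{lem:transversal} we can fix
$\gamma\le\min(1/14,c_\alpha/2)$ and $\beta\in[\frac12,1)$, depending only on $(\alpha,t_0,q)$, with
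\begin{equation}\label{eq:weights}
\sum_a\omega_a\le\beta,\qquad (1+|\theta_a|)^2\omega_a\le C/p,\qquad \Db'\ge(1-\beta)|T'|\ \text{ on }I .
\end{equation}

\paragraph{Leaving out several tests.} For certain words $s=a_1\cdots a_m$ of length $|s|=m\le M$ we
define random affine functions $X_b^s(c)=\xi_b^s-\lambda_b^sc$ and numbers $\sigma_b^s$. The slopes are
deterministic, and $\xi^s$ is Gaussian with covariance matrix $\Gamma^s$. For the empty word,
$X_b^\emptyset(c)=Z_b-c$ and $\sigma_b^\emptyset=0$. Call $a$ \emph{tame} for $s$ if
$\sigma_a^s\le\gamma$ and $|\theta_a|\le\Lambda$. If $|s|<M$ and $a$ is tame for $s$, then $sa$ is a
word, and
\begin{equation}\label{eq:pin}
X_b^{sa}=X_b^s-\frac{\Gamma^s_{ab}}{\Gamma^s_{aa}}X_a^s,\qquad
\sigma_b^{sa}=\sigma_b^s+(1+|\theta_a|)\,|\Gamma^s_{ab}| .
\end{equation}
Sums involving $sa$ run over these $a$. Let $Y_b^s=\xi_b^s/\lambda_b^s$ be the zero of $X_b^s$ when
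$\lambda_b^s\neq0$. By Gaussian regression,
\begin{equation}\label{eq:indep}
Y_a^s\text{ is independent of }X^{sa},\qquad\text{and}\qquad X^s(Y_a^s)=X^{sa}(Y_a^s).
\end{equation}
Each word has its own version of BH:
\begin{gather*}
D^s(c)=\tfrac1p\#\{b:X_b^s(c)\ge0\}-T(c),\qquad
U^s(c)=\tfrac1p\#\{b\text{ null}:X_b^s(c)\ge0\}-\alpha\pi_0T(c),\\
\chat^s=\min\{c\in W:D^s(c)\ge0\}\qquad(\chat^s=\max W\text{ if the set is empty}).
\end{gather*}
Since $X_a^{sa}\equiv0$, the test left out counts as rejected, as in the classical argument.

Call $b$ \emph{free} for $s$ if neither $b$ nor $-b$ occurs in $s$. Call it \emph{degenerate} if it is
free and $\Gamma^s_{bb}<\zeta:=(1-\rho_0)/2$, and let $\nu_s$ be the number of degenerate indices
divided by $p$. For a family of numbers $x_s$ indexed by the words, write
\[
\tree x=\sum_{s=a_1\cdots a_m}\omega_{a_1}\cdots\omega_{a_m}\,x_s,\qquad\text{and put}\qquad
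e_s=(1+|s|)\,\nu_s+\iota\Big\{r^2+\frac1p\sum_b(\sigma_b^s)^2\Big\}.
\]

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Each of $|\Gamma^s_{bb}-1|$, $|\lambda_b^s-1|$ and $|\E\xi_b^s-\theta_b|$ is at most
  $3\sigma_b^s$. Also $\sigma_b^s\le C\Lambda^3$ and $p^{-1}\sum_b\sigma_b^s\le C\Lambda^3r^{1/2}$.
\item The event $\Omega_s=\{|D^s-\Db|\le w\text{ and }|U^s|\le w\text{ on }[0,\cstar+\gamma]\}$ fails
  with negligible probability, uniformly in $s$.
\item $\tree e\le C\Err$.
\item If $0\le x_s\le C$, $y_s\ge0$, and $x_s\le(1-\gamma/2)\sum_a\omega_ax_{sa}+y_s$ whenever
  $|s|\le M-2$, then $\tree x\le C(\tree y+\Err)$.
\end{enumerate}
\end{lemma}

The function $D^s$ may cross zero many times. To enclose all the crossings, call
$J=[c_1,c_2]\subset W$ \emph{$s$-critical} if
\begin{equation}\label{eq:critical}
\tfrac1p\#\{b:X_b^s(c_1)\ge-3\sigma_b^s|J|\}\ge T(c_1)\quad\text{and}\quad
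\tfrac1p\#\{b:X_b^s(c_2)>3\sigma_b^s|J|\}\le T(c_2).
\end{equation}
This holds in particular if $D^s(c_1)\ge0\ge D^s(c_2)$. The conditions are closed in $(c_1,c_2)$, and
the convex hull of two critical intervals is critical. So there is a largest one, $A^s$, which we take
to be empty if there is none.

\begin{lemma}[The crossings are close together]\label{lem:crossing}
Let $B_s$ be the event that $|A^s|>1/(hp)$ or $\nu_s>0$, and let $x_s=\E[|A^s|\one_{B_s}]$. Then
$\tree x\le C\Err$.
\end{lemma}

\begin{lemma}[Leave-one-out]\label{lem:loo}
Let $y_s=\sum_a\omega_a\,\P\big(\one\{Y_a^s\ge\chat^s\}\ne\one\{Y_a^s\ge\chat^{sa}\}\big)$. Then
$\tree y\le C\Err$.
\end{lemma}

Thus, up to an error $\Err$ on average, a test is rejected exactly when its statistic exceeds a cutoff
that is independent of it. The last step uses this to replace the sharp cutoff by a smooth one. Fix
$K\in C^\infty$, supported in $[-1,1]$, with $\int K=1$ and $\int x^iK(x)\,dx=0$ for $1\le i\le2N$. Let
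\[
\chi(x)=\int_{-\infty}^{x/h}K,\qquad V_0^s(c)=\one\{c\ge\chat^s\}-\chi(D^s(c)),\qquad
\varsigma=\frac{|S'(\cstar)|}{2\Db'(\cstar)^2}.
\]

\begin{lemma}[Smoothing]\label{lem:smooth}
There are numbers $\bar x_s\ge0$ with $\tree{\bar x}\le C\Err$ such that, for all $g\in C^{2N}(I)$,
\[
\Big|\int_Ig\,\E V_0^s\,dc-\frac{\varsigma\,g(\cstar)}p\Big|+\Big|\int_Ig\,\E[U^sV_0^s]\,dc\Big|\le\bar x_s\,|g|_{2N}.
\]
\end{lemma}

The bandwidth $h$ is much larger than the fluctuations of $D^s$, so $\chi(D^s)$ can be expanded in a
Taylor series. This produces $\mathcal C$ and $\mathcal S$.

\section{Discussion}

In the dense regime the stability of the FDR of two-sided BH needs no structure in the noise. The
normalized Frobenius norm of $\Sigma$ bounds the fluctuation of the FDP, and its square bounds the
bias. The leading term of the bias depends on more than this norm: each pair of tests enters through
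a kernel that involves every even power of its correlation. Our constants are not explicit, so the
results give rates and coefficients rather than numerical guarantees for a given data set.

Three questions remain open.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item How must the constants grow as $t_0\to0$?
\item Does \eqref{eq:main} hold at $q=5/4$?
\item What replaces the pair kernel when correlations approach $\pm1$ as $\rhob\to0$?
\end{enumerate}

\appendix
\section{Proofs}\label{app:proofs}

\paragraph{Lemma~\ref{lem:transversal}.}
The derivative $\partial_tQ(c_t;\theta,1)=e^{-\theta^2/2}\cosh(\theta c_t)$ is nonincreasing in $t$, and
strictly decreasing if $\theta\ne0$. This gives concavity, as in \citet[Lemma~3]{sun2026}. It also shows
that the continuous function $g(t,\theta)=Q(c_t;\theta,1)-t\,\partial_tQ(c_t;\theta,1)$ is nonnegative,
and positive for $\theta\ne0$. It tends to $1$ as $|\theta|\to\infty$, uniformly for $t\in[t_0,\alpha]$.
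Let $x=t_0(1/\alpha-1)/2$. Since $G(\tstar)-\tstar\ge2x$ and $Q(c_t;\theta,1)-t\le\min(1,|\theta|)$, at
least $xp$ of the means satisfy $|\theta_j|\ge x$. Therefore
\[
1-\alpha G'(\tstar)=\frac{\alpha}{\tstar\,p}\sum_jg(\tstar,\theta_j)
\ge x\inf\{g(t,\theta):t\in[t_0,\alpha],\ |\theta|\ge x\}>0 .
\]

\paragraph{Lemma~\ref{lem:kernel}.}
Part (a) follows from Mehler's formula,
$\E[\He_l(\varepsilon_1)\He_n(\varepsilon_2)]=\one\{l=n\}\,l!\,\rho^l$. Termwise differentiation is
justified by Cram\'er's bound $|\He_l(x)|\le C\sqrt{l!}\,e^{x^2/4}$.

Let $\varpi(c,x)=\frac12\sum_\pm Q(c;\theta\pm\rho x,1-\rho^2)$, the probability of
$|\theta+\varepsilon_2|\ge c$ given $|\varepsilon_1|=x$. The probability in the definition of $k$ is
$t^{-1}\int_0^t\varpi(\cstar,c_v)\,dv$. Hence
\begin{equation}\label{eq:m}
k(\rho,\theta)=\frac{m(\cstar;\rho,\theta)}{\tstar},\qquad
m(c;\rho,\theta)=\varpi(c,c)-\frac1{\Phib(c)}\int_c^\infty\varpi(c,x)\phi(x)\,dx .
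\end{equation}
If $\varphi$ is the $N(0,1-\rho^2)$ density, then
$2\,\partial_x\varpi=\rho\sum_\pm\{\varphi(c\pm\theta-\rho x)-\varphi(c\pm\theta+\rho x)\}$. This is
positive for $x>0$, $\rho\neq0$ and $|\theta|\le c$, which proves (b).

For $c$ in a compact set and $|\rho|\le\rho_0$, each derivative of $m$ in $(c,\rho)$ is bounded uniformly
in $\theta$. As $m$ is even in $\rho$ and vanishes at $\rho=0$, this gives $|k|\le C\rho^2$. Next,
$\ell_2(t)=\E[\varepsilon_1^2-1\mid|\varepsilon_1|\ge c_t]$, so that
\begin{equation}\label{eq:ell}
t\,\ell_2'(t)=c_t^2-\E\big[\varepsilon_1^2\ \big|\ |\varepsilon_1|\ge c_t\big]<0 .
\end{equation}
By (a), (b) and \eqref{eq:ell}, $k(\rho,0)/\rho^2$ extends to a negative continuous function of
$(\rho,\tstar)\in[-\rho_0,\rho_0]\times[t_0,\alpha]$. This completes (c).

\paragraph{Lemma~\ref{lem:basic}.}
(a) By induction, a tame $a$ has $\Gamma^s_{aa}\ge\frac12$, $|\lambda_a^s|\le\frac32$ and
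$|\E\xi_a^s|\le1+|\theta_a|$. So \eqref{eq:pin} changes the variance, slope and mean attached to $b$ by
at most $3(1+|\theta_a|)|\Gamma^s_{ab}|$ each. Since $0\preceq\Gamma^s\preceq\Gamma^\emptyset$,
\begin{equation}\label{eq:frob}
\sum_{a,b}(\Gamma^s_{ab})^2\le4p^2r^2,\qquad
\sum_b(\Gamma^s_{ab})^2\le\lambda_{\max}(\Gamma^s)\le2pr,\qquad
\frac1p\sum_b|\Gamma^s_{ab}|\le2r^{1/2}.
\end{equation}
The bounds on $\sigma^s$ follow, because $|s|\le M$, $|\Gamma^s_{ab}|\le1$, and tame indices have
$|\theta_a|\le\Lambda$.

We record some consequences for later use. Always $X_b^s(c)+X_{-b}^s(c)=-2c$ and
$\sigma_b^s=\sigma_{-b}^s$. If $b$ is not free, then $X_b^s$ is $0$ or $-2c$, and $\sigma_b^s>\gamma$.
So tame indices are free. A degenerate index also has $\sigma_b^s>\gamma$, so it remains degenerate for
every extension of $s$. Because $\Sigma\succ0$, almost surely no two free $X_b^s$ vanish at the same
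$c>0$.

Call a free index that is neither tame nor degenerate \emph{wild} if $\sigma_b^s>\gamma$, and
\emph{remote} otherwise. By Markov's inequality, $\iota\,\#\{b\text{ wild}\}/p\le Ce_s$. Write $f_b^s$ for
the density of $Y_b^s$.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item If $b$ is tame, then $|f_b^s|_{2N}\le\bar f_b$.
\item If $b$ is free and not degenerate, the density of $X_b^s(c)$ is at most $C_\ast$. If moreover
  $\lambda^s_b\neq0$, the $i$th derivative of $f_b^s$ is bounded by $C_\ast\Lambda^{3i+3}$ for $i\le N$.
\item If $b$ is remote, then $|\theta_b|>\Lambda$. So $f_b^s$ is negligible on $I$, and for $c\in I$ the
  density of $X_b^s(c)$ is negligible on $[-1,1]$.
\end{itemize}

(b) Theorem~1(i) of \citet{chen2015} implies the following. If a Gaussian vector $(Z_b)$ has unit
variances and its covariance matrix has largest eigenvalue at most $n$, then
$\E\prod_bg_b(Z_b)\le\prod_b\{\E g_b(Z_b)^n\}^{1/n}$ for all measurable $g_b\ge0$. Take $n=2pr$ and let
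$g_b$ be the exponential of a multiple of a centred indicator. Hoeffding's lemma and Chernoff's bound
give, for any Borel sets $H_b$,
\[
\P\Big(\Big|\frac1p\sum_b\{\one(Z_b\in H_b)-\P(Z_b\in H_b)\}\Big|\ge x\Big)\le2e^{-x^2/(2r)}.
\]
This is negligible for $x=w/2$. Outside an event of negligible probability, each of the functions
$X_a$ subtracted in forming $s$ is bounded by $3\Lambda$ on $[0,\cstar+\gamma]$. Then
$|X_b^s-X_b^\emptyset|\le6\Lambda\sigma_b^s$ there, and $D^s+T$ lies between the two functions
$p^{-1}\#\{b:Z_b\ge c\pm6\Lambda\sigma_b^s\}$. These are monotone in $c$, and by (a) their means are within
$C\Lambda^4r^{1/2}$ of the Lipschitz function $S$. A union bound over a grid of mesh $r$ proves the claim
for $D^s$. For $U^s$, restrict the counts to null indices.

(c) Consider the words of length $m\ge1$. By Cauchy--Schwarz over the $m$ increments in \eqref{eq:pin},
and by \eqref{eq:weights} and \eqref{eq:frob}, their weighted sum of $p^{-1}\sum_b(\sigma_b^s)^2$ is at
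most $Cm^2\beta^mr^2$.

Now let $b$ be degenerate for $s=a_1\cdots a_m$. The indices $b,a_1,\dots,a_m$ belong to distinct tests.
Since $\Gamma^s_{bb}$ is the variance of $Z_b$ given $Z_{a_1},\dots,Z_{a_m}$, the correlation matrix of
these $m+1$ variables has an eigenvalue below $\zeta$. By Gershgorin's theorem, either some pair of them
has absolute correlation above $\rho_0$, or two distinct pairs have absolute correlation above $\zeta/m$.
Give $b$ weight $1/p$ and $a_i$ weight $\omega_{a_i}$. The tuples of the first kind have total weight at
most $Cm^2\beta^m\nu$. By \eqref{eq:frob}, the product of the squared correlations of two distinct pairs
has average $O(r^4)$ if the pairs are disjoint, and $O(r^3)$ if they share an index. So the tuples of the
second kind have total weight at most $C_\ast m^8\beta^mr^3$. Multiply by $1+m$, sum over $m$, and use
$C_\ast r^3\le r^{2q}$.

(d) Multiply by the weight of $s$ and sum. The words of length $M-1$ or $M$ have total weight at most
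$2\beta^{M-1}$, which is negligible. Hence $\tree x\le(1-\gamma/2)\tree x+\tree y+C\Err$.

\paragraph{Lemma~\ref{lem:crossing}.}
For an interval $J$, let $J^+$ be $J$ extended by $6\gamma|J|$ on each side. Suppose that $a$ is tame for
$s$ and $Y_a^s\in J^+$. Then $|X_a^s|\le(1+3\gamma)(1+6\gamma)|J|$ on $J$, while
$\Gamma^s_{aa}\ge1-3\gamma$. So for every $b$,
\begin{equation}\label{eq:close}
|X_b^{sa}-X_b^s|\le3|\Gamma^s_{ab}|\,|J|\le3(\sigma_b^{sa}-\sigma_b^s)|J|\qquad\text{on }J .
\end{equation}
Comparing with \eqref{eq:critical}, we see that criticality is inherited:
\begin{equation}\label{eq:inherit}
J\text{ is $s$-critical and }Y_a^s\in J^+\quad\Longrightarrow\quad J\text{ is $sa$-critical}.
\end{equation}
In particular $Y_a^s\in(A^s)^+$ implies $A^s\subset A^{sa}$, and then $B_s$ implies $B_{sa}$. By
\eqref{eq:indep},
\begin{equation}\label{eq:wegner}
\P\big(Y_a^s\in(A^s)^+,\ B_s\big)\le(1+12\gamma)\bar f_a\,x_{sa},\qquad
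\P(Y_a^s\in A^s)\le\bar f_a\,\E|A^{sa}| .
\end{equation}

Subtract the two inequalities \eqref{eq:critical} for $J=A^s$. An index counted in the first but not in
the second has $|X_b^s|\le3\sigma_b^s|A^s|$ somewhere on $A^s$. Hence
\[
|A^s|\,\inf_I|T'|\le\frac1p\#\Big\{b:\min_{A^s}|X_b^s|\le3\sigma_b^s|A^s|\Big\}.
\]
Multiply by $\one_{B_s}$, take expectations, and consider each type of index on the right.

A tame index is counted only if $Y_b^s\in(A^s)^+$, so \eqref{eq:wegner} applies. A wild or remote index
is counted only if $|X_b^s(\cstar)|\le C\Lambda^3|W|$. This has probability at most $\iota$ for a wild
index, and negligible probability for a remote one. The degenerate indices contribute at most $\nu_s$.
The indices that are not free contribute at most $2|s|/p$, and on $B_s$ this is at most
$2Mh|A^s|+2|s|\nu_s$. Since $1+12\gamma\le(1-\gamma)(1+14\gamma)$, we obtain for $|s|<M$
\[
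x_s\le(1-\gamma)\sum_a\omega_ax_{sa}+CMh\,x_s+Ce_s .
\]
As $Mh\to0$ with $r$, Lemma~\ref{lem:basic}(c) and (d) finish the proof. We note for later that
$\E|A^s|\le1/(hp)+x_s$.

\paragraph{Lemma~\ref{lem:loo}.}
Fix $s$ with $|s|\le M-2$ and a tame $a$, and write $Y=Y_a^s$. Work on $\Omega_s\cap\Omega_{sa}$, where
$D^s$ and $D^{sa}$ are negative at the left end of $W$ and positive at the right end. Suppose that the
two indicators differ. Then we can label $\{s_1,s_2\}=\{s,sa\}$ so that
$c_1:=\chat^{s_1}\le Y<\chat^{s_2}$. By \eqref{eq:indep},
\begin{equation}\label{eq:flip}
D^{s_1}(c_1)\ge0>D^{s_2}(c_1),\qquad D^{s_1}(Y)=D^{s_2}(Y)<0 .
\end{equation}
So $J=[c_1,Y]$ is $s_1$-critical, and by \eqref{eq:inherit} it is $sa$-critical in either case.

\emph{Step 1 (two exceptional events).} The event $\{Y\in A^{sa}\}\cap B_{sa}$ has probability at most
$Cx_{sa}$. Excluding it, we have $\nu_{sa}=0$ and $|J|\le1/(hp)$.

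Next exclude the event that $Y\in W$ and $|X_b^{sa}(Y)|\le1/(h^2p)$ for some $b$ that is free for $sa$
and has $\sigma_b^{sa}>h^2$ or $|\theta_b|>\Lambda$. By \eqref{eq:indep} and the density bounds above, its
probability is at most a negligible term plus
\[
h^{-4}\sum_b(\sigma_b^{sa})^2\cdot\frac{C_\ast|W|}{h^2p}\le e_{sa}.
\]
Now if $b$ is free for $sa$ and $|X_b^{sa}(c_1)|\le3|J|$, then
$|X_b^{sa}(Y)|\le C\Lambda^3|J|\le1/(h^2p)$. So on the remaining event,
\begin{equation}\label{eq:near}
b\text{ free for }sa,\quad|X_b^{sa}(c_1)|\le3|J|\quad\Longrightarrow\quad
b\text{ is tame for }sa\text{ and }|\Gamma^s_{ab}|\le\sigma_b^{sa}\le h^2 .
\end{equation}

\emph{Step 2 (the cutoff is a grid point).} Suppose $X_b^{s_1}(c_1)=0$. If $b$ is free for $sa$, then
\eqref{eq:close} and \eqref{eq:near} show that $\lambda_b^{s_1}>0$. If not, then either
$X_b^{s_1}\equiv0$, or $b=a$ and $s_1=s$. In no case is the slope negative, so $D^{s_1}$ is
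left-continuous at $c_1$. As it is negative just to the left of $c_1$, we get $D^{s_1}(c_1)=0$. Thus
$c_1$ lies in the deterministic grid $\mathcal G=\{c:pT(c)\in\mathbb Z\}$.

\emph{Step 3 (a second test is very close to that point).} By \eqref{eq:flip}, some $b$ has
$X_b^{s_1}(c_1)\ge0>X_b^{s_2}(c_1)$. It is free for $s$, since the other functions are not changed by
\eqref{eq:pin}. It is not $\pm a$, since $X_a^s(c_1)\ge0$ and $X_a^{sa}=0$. By \eqref{eq:close},
$|X_b^{sa}(c_1)|\le3|\Gamma^s_{ab}||J|$, so \eqref{eq:near} applies and
$|Y_b^{sa}-c_1|\le6|\Gamma^s_{ab}||J|$. In particular $Y_b^{sa}\in J^+$, and $J\subset A^{sab}$ by
\eqref{eq:inherit}. We have found $b$, tame for $sa$ with $|\Gamma^s_{ab}|\le h^2$, and a point
$c_1\in\mathcal G\cap A^{sab}$ such that
\[
|Y-c_1|\le1/(hp),\qquad|Y_b^{sa}-c_1|\le6|\Gamma^s_{ab}|/(hp).
\]
By \eqref{eq:indep}, applied twice, $Y$, $Y_b^{sa}$ and $A^{sab}$ are independent. Also
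$\E\#(\mathcal G\cap A^{sab})\le1+Cp\,\E|A^{sab}|\le C(1/h+px_{sab})$. The probability that such $b$ and
$c_1$ exist is therefore at most
\[
C\sum_{b:\,|\Gamma^s_{ab}|\le h^2}\Big(\frac1h+px_{sab}\Big)\frac{\bar f_b|\Gamma^s_{ab}|}{(hp)^2}
\le\frac{Cr^{1/2}}{h^3p}+C\sum_b\omega_bx_{sab},
\]
by \eqref{eq:frob}. The first term is at most $e_{sa}$. Altogether
$y_s\le C\sum_a\omega_a(e_{sa}+x_{sa}+\sum_b\omega_bx_{sab})$. The longer words have negligible weight, so
Lemmas~\ref{lem:basic}(c) and~\ref{lem:crossing} give the result.

\paragraph{Lemma~\ref{lem:smooth}.}
Let $\chi_{-1}=-\chi'$, $\chi_0=\one_{[0,\infty)}-\chi$, and $\chi_{n+1}(x)=\int_{-\infty}^x\chi_n$ for
$n\ge0$. By the moment conditions on $K$, for $-1\le n\le2N$ the function $\chi_n$ is supported in
$[-h,h]$ and bounded by $Ch^n$. Substitute $x=\Db(c)$, which \eqref{eq:weights} allows. Then $N$
integrations by parts, and Taylor's theorem, give respectively
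\begin{equation}\label{eq:moments}
\Big|\int_Ig\,\chi_n(\Db)\Big|\le Ch^N|g|_N\quad(0\le n\le N),\qquad
\int_Ig\,\chi'(\Db)=\frac{g(\cstar)}{\Db'(\cstar)}+O(h^N|g|_N).
\end{equation}
Here $h^N\le r^3$. Put $V_n^s=\chi_n(D^s)$ for $1\le n\le N$. For $0\le n\le N$ and $l\in\{0,1\}$ let
\[
\mathcal J_s^{n,l}(g)=\int_Ig\,\E[(U^s)^lV_n^s]\,dc-\one\{n=l=0\}\frac{\varsigma g(\cstar)}p,\qquad
x_s^{n,l}=\sup_{|g|_{2N-n}\le1}|\mathcal J_s^{n,l}(g)| .
\]
We prove $\tree{x^{n,l}}\le C\Err$ by downward induction on $n$; the case $n=0$ is the lemma. For $n=N$
it holds because $|\chi_N|\le Cr^3$. Fix $n<N$, $l$, and $s$ with $|s|\le M-2$, and drop the superscript
$s$. Let $|g_0|_{2N-n}\le1$ and $g=g_0/|T'|$. For tame $b$ we then have
$|gf_b|_{2N-n}\le(1-\gamma)p\,\omega_b$.

\emph{Step 1 (integration by parts).} Work on $\Omega_s$. Its indicator can be inserted into or removed
from the expectations below at negligible cost. Let
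\[
P=\chi_{n+1}(D)+\one\{n=0\}\,\min(D,0)\,\one\{c\ge\chat\}.
\]
For $n=0$ this equals $D\one\{c\ge\chat\}-\int_{-\infty}^D\chi$. If $c\in I$, $c\ge\chat$ and $D(c)<0$,
then $c\in W$ and $[\chat,c]$ is critical. Hence
\begin{equation}\label{eq:P}
P=V_{n+1}+O(|W|\one_{A^s})\qquad\text{on }I.
\end{equation}
The function $P$ vanishes near both ends of $I$. Between the zeros $Y_b$ of the free indices it is
absolutely continuous, with $P'=|T'|V_n$, and there $U'=\alpha\pi_0|T'|$. Writing
$\nabla_b=(U^lP)(Y_b-)-(U^lP)(Y_b+)$, we get
\begin{equation}\label{eq:parts}
\int_Ig_0\,U^lV_n\,dc=\sum_{b\text{ free}:\ Y_b\in I}g(Y_b)\nabla_b-\int_I(g'U^l+l\alpha\pi_0g_0)P\,dc .
\end{equation}
By \eqref{eq:P}, the last integral has expectation $O(x_s^{n+1,0}+x_s^{n+1,1}+x_s+e_s)$.

\emph{Step 2 (indices that are not tame).} At $Y_b$, both $D$ and $U$ jump by at most $1/p$, and
$|\nabla_b|\le C/p$. So the degenerate and remote indices contribute $O(e_s)$ to the expectation of the
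sum.

Let $\vartheta(c)=w/h^2+\one_W(c)$. For $c\in I\setminus W$, every number within $2w$ of $\Db(c)$ has the
sign of $\Db(c)$. Moreover $\chi_{-1}$ is $C/h^2$-Lipschitz, and for $i\ge0$ the function $\chi_i$ is
bounded and is $C/h$-Lipschitz on each side of $0$. Thus
\begin{equation}\label{eq:freeze}
\chi_i(\Db(c)+x)=\chi_i(\Db(c))+O(\vartheta(c))\qquad(c\in I,\ |x|\le2w,\ -1\le i\le N).
\end{equation}
For wild $b$ it follows, using $|U|\le w$, that $p\nabla_b$ equals
\[
\operatorname{sign}(\lambda_b)\,\chi_n(\Db(Y_b))\ \text{ if }l=0,\qquad
\operatorname{sign}(\lambda_b)\,\one\{b\text{ null}\}\,\chi_{n+1}(\Db(Y_b))\ \text{ if }l=1,
\]
up to $O(\vartheta(Y_b))$. For $b$ wild or tame, $\E\vartheta(Y_b)\le w/h^2+C_\ast\Lambda^3|W|\le\iota$.
By \eqref{eq:moments} applied to $gf_b$, each wild index contributes $O(\iota/p)$. Together they
contribute $O(e_s)$.

\emph{Step 3 (tame indices).} For tame $b$, $D$ is left-continuous at $Y_b$ and then falls by $1/p$.
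Almost surely $Y_b\ne\chat$, since equality would force $pT(Y_b)\in\mathbb Z$. Taylor's formula gives
\[
p\{P(Y_b-)-P(Y_b+)\}=V_n(Y_b)-\frac1p\int_0^1(1-v)\,\chi_{n-1}\big(D(Y_b)-v/p\big)\,dv .
\]
By \eqref{eq:freeze}, with all functions evaluated at $Y_b$,
\[
p\nabla_b=O(\vartheta/p)+
\begin{cases}
V_n-\chi_{n-1}(\Db)/(2p),&l=0,\\
UV_n+\one\{b\text{ null}\}\{P-\chi_n(\Db)/p\},&l=1 .
\end{cases}
\]
We multiply by $g(Y_b)\one_I(Y_b)/p$, take expectations, and sum over tame $b$. The terms
$O(\vartheta/p)$ give $O(\iota/p)$, which is $O(e_s)$. By \eqref{eq:moments}, so do the terms
$\chi_i(\Db)/p$ with $i\ge0$. By \eqref{eq:P}, \eqref{eq:indep} and \eqref{eq:wegner}, the term $P$ gives
$O(e_s+\sum_b\omega_b(x_{sb}^{n+1,0}+x_{sb}))$.

By \eqref{eq:indep}, $(U^s)^lV_n^s$ and $(U^{sb})^lV_n^{sb}$ agree at $Y_b$, unless $n=0$ and the event in
Lemma~\ref{lem:loo} occurs. Since $Y_b$ is independent of $X^{sb}$, the term $U^lV_n$ gives
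\[
\frac1p\sum_{b\text{ tame}}\int_Igf_b\,\E[(U^{sb})^lV_n^{sb}]\,dc+O(y_s).
\]
When $n=l=0$ one term remains, namely $\chi'(\Db)/(2p)$. By Lemma~\ref{lem:basic}(a),
$p^{-1}\sum_{b\text{ tame}}f_b(\cstar)=|S'(\cstar)|+O(w)$. So by \eqref{eq:moments}, this term and the
constants subtracted in the $\mathcal J_{sb}^{0,0}(gf_b)$ add up to
\[
\frac{g(\cstar)}p\Big\{\frac1{2\Db'(\cstar)}+\varsigma\Big\}|S'(\cstar)|+O(e_s)
=\frac{\varsigma g_0(\cstar)}p+O(e_s),
\]
because $|T'|=|S'|+\Db'$. This is the constant subtracted in $\mathcal J_s^{0,0}(g_0)$.

\emph{Step 4 (the recursion).} In all cases, then, \eqref{eq:parts} says that $\mathcal J_s^{n,l}(g_0)$
equals $p^{-1}\sum_b\mathcal J_{sb}^{n,l}(gf_b)$ up to the errors listed. Therefore
\[
x_s^{n,l}\le(1-\gamma)\sum_b\omega_bx_{sb}^{n,l}
+C\Big\{e_s+x_s+y_s+x_s^{n+1,0}+x_s^{n+1,1}+\sum_b\omega_b(x_{sb}^{n+1,0}+x_{sb})\Big\}.
\]
Lemmas~\ref{lem:basic}(c), \ref{lem:crossing} and~\ref{lem:loo} and the induction hypothesis bound the
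weighted sum of the braces by $C\Err$. Lemma~\ref{lem:basic}(d) completes the induction.

\paragraph{Theorem~\ref{thm:main}.}
We write $\|\cdot\|$ for the norm of $L^2(\P)$.

\emph{Step 1 (reductions).} Replace $\Sigma$ by $(1-\epsilon)\Sigma+\epsilon I_p$ and let
$\epsilon\downarrow0$. For small $\epsilon$ the near-duplicates do not change. The FDP and
$\Ghat_0(\tstar)$ are almost surely locally constant in $z$, so both sides of \eqref{eq:main} and
\eqref{eq:fluct} converge. We may therefore assume $\Sigma\succ0$. The left sides are bounded, so after
enlarging $C_2$ we may assume that $r$ is small. Section~\ref{sec:loo} now applies, and we drop the
superscript $\emptyset$. Let
\[
L=U/T,\qquad\Delta_1(c)=\frac1p\sum_j\psi_1(c;\theta_j)\,\varepsilon_j,\qquad\Delta_2=D-\Db-\Delta_1 .
\]
At each $c$, the variables $\Delta_1$, $\Delta_1'$ and $\Delta_1''$ are centred Gaussian with variance
$O(r)$. So $\sup_I(|\Delta_1|+|\Delta_1'|)$ is $O(r^{1/2})$ in every $L^n(\P)$. Let $\Omega$ be the part
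of $\Omega_\emptyset$ on which this supremum is at most $w$. Its complement has negligible probability.

\emph{Step 2 (smoothing the cutoff).} By the concavity of $G$, $\Db$ increases on $[0,\cstar]$. So on
$\Omega$ we have $D<0$ on $[0,\min W]$ and $D>0$ at $\max W$, which gives $\chat=c_\tau$. By
\eqref{eq:identity} and the left-continuity of $L$, almost surely on $\Omega$,
\[
\FDP-\alpha\pi_0=L(\chat)=L(\cstar+\gamma)-\int_I\chi(D)\,dL-\int_IV_0\,dL .
\]
The first term has mean zero. The measure
\begin{equation}\label{eq:dL}
-dL=\frac1{pT}\sum_{a\text{ null}}\delta_{Z_a}-\Big(\frac{2\pi_0\phi}T+\frac{|T'|}{T^2}\,U\Big)dc
\end{equation}
has total variation at most $C$ on $I$. Every null index is tame for $\emptyset$, with
$\omega_a\ge1/(Cp)$. By \eqref{eq:indep} and Lemma~\ref{lem:loo},
\[
-\E\int_IV_0\,dL=\frac1p\sum_{a\text{ null}}\int_I\frac\phi T\,\E V_0^a
-\int_I\frac{2\pi_0\phi}T\,\E V_0-\int_I\frac{|T'|}{T^2}\,\E[UV_0]+O(\Err).
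\]
By Lemma~\ref{lem:smooth} this is $O(\Err)$: there are $2\pi_0p$ null indices, so the terms in
$\varsigma/p$ cancel. Hence
\begin{equation}\label{eq:smoothed}
\FDR-\alpha\pi_0=-\E\int_I\chi(D)\,dL+O(\Err).
\end{equation}

\emph{Step 3 (increments).} If the functions $g_j\in L^2(\phi)$ are orthogonal to $1$ and $x$, Mehler's
formula gives $|\Cov(g_i(\varepsilon_i),g_j(\varepsilon_j))|\le\rho_{ij}^2\|g_i(\varepsilon_i)\|\,
\|g_j(\varepsilon_j)\|$. Thus $\|p^{-1}\sum_jg_j(\varepsilon_j)\|\le r\max_j\|g_j(\varepsilon_j)\|$. This
applies to $\Delta_2$ by construction, and to $U$ because its summands are centred and even. So for
$c<c'$ in $I$,
\begin{equation}\label{eq:incr}
\|\Delta_2(c)\|+\|L(c)\|\le Cr,\qquad
\|\Delta_2(c')-\Delta_2(c)\|+\|L(c')-L(c)\|\le Cr(c'-c)^{1/2}.
\end{equation}
For an interval $J\subset I$ put $\mu(J)=p^{-1}\#\{j:|z_j|\in J\}+|J|$. The variation of $L$ on $J$ is at
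most $C\mu(J)$. Since $D+T=S+\Delta_1+\Delta_2$, \eqref{eq:incr} also gives
\begin{equation}\label{eq:cell}
\|\mu(J)\|\le Cr^2\qquad\text{if }|J|\le r^2 .
\end{equation}

\emph{Step 4 (the Taylor remainder).} Let $R(c)=F(c,\Delta_1(c),\Delta_2(c))$, where
\[
F(c,x,y)=\chi(\Db+x+y)-\chi(\Db)-\chi'(\Db)(x+y)-\tfrac12\chi''(\Db)x^2,\qquad\Db=\Db(c).
\]
For $|x|,|y|\le2w$, the bounds $|\chi^{(i)}|\le Ch^{-i}$ give
\[
|\partial_yF|\le Cwh^{-2},\qquad|\partial_xF|\le Ch^{-3}(w^2+|y|),\qquad
|\partial_cF|\le Cwh^{-4}(w^2+|y|).
\]
On $\Omega$ we have $|\Delta_1'|\le w$. Moving $c$ and $x$ first, and then $y$, we get for $c<c'$ in $I$
\begin{equation}\label{eq:R}
|R(c')-R(c)|\le Cwh^{-4}\big\{|\Delta_2(c')-\Delta_2(c)|+(c'-c)(w^2+|\Delta_2(c)|)\big\}.
\end{equation}
As $r\le w^2$, \eqref{eq:incr} gives $\|\{R(c')-R(c)\}\one_\Omega\|\le Cw^3h^{-4}(c'-c)^{1/2}$.

Let $\mathcal R_n$ be the left-endpoint Riemann sum for $\int_IR\,dL$ over $2^n$ equal cells. On $\Omega$,
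$R$ vanishes at the left end of $I$, so $\mathcal R_0=0$. A cell $[c,c'')$ with midpoint $c'$ contributes
$\{R(c')-R(c)\}\{L(c'')-L(c')\}$ to $\mathcal R_{n+1}-\mathcal R_n$. By Cauchy--Schwarz,
$\E[|\mathcal R_{n+1}-\mathcal R_n|\one_\Omega]\le Cw^3h^{-4}r$ for every $n$.

Stop at the first $n$ for which the cells have length at most $r^2$, so that $n=O(\Lambda)$. By
\eqref{eq:R}, on $\Omega$ the oscillation of $R$ on a cell $J$ is at most $Cwh^{-4}\mu(J)$. Thus
$|\int_IR\,dL-\mathcal R_n|\le Cwh^{-4}\sum_J\mu(J)^2$, which has mean at most $Cwh^{-4}r^2$ by
\eqref{eq:cell}. The contribution of $\Omega^c$ is negligible, because $|R|\le Ch^{-2}(1+\Delta_1^2)$.
Therefore
\[
\E\Big|\int_IR\,dL\Big|\le C\Lambda r^{5/2}h^{-7}\le r^{2q}.
\]

\emph{Step 5 (the coefficients).} It remains to insert the three explicit terms of $\chi(D)-R$ into
\eqref{eq:smoothed}. For each such term $H$, \eqref{eq:dL} gives
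\[
-\E\int_IH\,dL=\int_I\frac{2\phi(c)}{pT(c)}\sum_{i\in\Hnull}
\Big\{\E\big[H(c)\ \big|\ |z_i|=c\big]-\E\big[H(c)\ \big|\ |z_i|\ge c\big]\Big\}dc .
\]
Substitute $x=\Db(c)$ and write $t=2\Phib(c)$. Then $2\phi\,dc/T=\alpha\kappa(t)\,dx/t$ and
$dt/dx=-\kappa(t)$.

The term $H=\chi(\Db)$ gives zero. For $H=\chi'(\Db)(D-\Db)$, split $D$ into its summands
$p^{-1}\one\{|z_j|\ge c\}$. The summand $j=i$ gives zero, since both conditional probabilities are one.
The near-duplicates give $O(\nu)$. With $m$ as in \eqref{eq:m}, the other pairs give
\[
\int\chi'(x)\,\frac{\alpha\kappa(t)}{t\,p^2}\sum_{i\in\Hnull}\ \sum_{j:\,|\rho_{ij}|\le\rho_0}
m(c;\rho_{ij},\theta_j)\,dx=\mathcal C+O(C_\ast h^N),
\]
by Taylor's theorem and the moment conditions on $K$.

Finally take $H=\frac12\chi''(\Db)\Delta_1^2$. Since $\Cov(\Delta_1(c),\varepsilon_i)=u_i(t)$, the
conditional mean of $\Delta_1(c)^2$ given $\varepsilon_i$ is $u_i(t)^2\varepsilon_i^2$ plus a constant. By
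\eqref{eq:ell} and one integration by parts, this term gives
\[
\frac\alpha2\int\chi''(x)\,(\kappa\ell_2'\mathcal U)(t)\,dx
=\frac\alpha2\int\chi'(x)\,\kappa(t)\,(\kappa\ell_2'\mathcal U)'(t)\,dx=\mathcal S+O(h^N).
\]
As $C_\ast h^N\le r^{2q}$, this proves \eqref{eq:main}.

\emph{Step 6 (the fluctuation).} On $\Omega$, the difference in \eqref{eq:fluct} is $L(\chat)-L(\cstar)$,
and $\chat\in W$. Halve $W$ repeatedly until the cells have length at most $r^2$. At each of these
$O(\Lambda)$ levels, bound the largest squared increment of $L$ over a cell by the sum over the cells. By
\eqref{eq:incr}, the largest increment has norm at most $Cr|W|^{1/2}$. By \eqref{eq:cell}, so has the
largest oscillation of $L$ within a cell of the last level. Hence
$\|\sup_W|L-L(\cstar)|\|\le C\Lambda r|W|^{1/2}\le r^q$, which proves \eqref{eq:fluct}.

\paragraph{Corollary~\ref{cor:order}.}
The vector $(u_i(\tstar))_{i\le p}$ is $p^{-1}\Sigma$ applied to a vector with bounded entries, and so is
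its derivative in $t$. Hence $|\mathcal S|\le C\lambda_{\max}(\Sigma)^2/p^2\le C\rhob$. Take
$\rho_0=\frac12$. Then $\nu\le4\rhob$, and $|\mathcal C|\le C\rhob$ by Lemma~\ref{lem:kernel}(c). So
\eqref{eq:main} with $q=9/8$ bounds the bias. The standard deviation follows from \eqref{eq:fluct} and
Mehler's formula for the variance of $\Ghat_0(\tstar)$.

\paragraph{Proposition~\ref{prop:sharp}.}
Let half of the means be $0$ and half be $\theta>0$, and let
$\varepsilon_j=b_jF+(1-b_j^2)^{1/2}\tilde\varepsilon_j$ with $F,\tilde\varepsilon_1,\tilde\varepsilon_2,\dots$
independent $N(0,1)$. Fix $y\in(0,\frac14]$ and let $\eta>0$ be small. In limiting proportions of all $p$
tests, take $\eta^2$ nulls with loading $y$, $\eta^2$ signals with loading $2y$, and $2\eta^2$ signals with
loading $-y$. The other nulls have loading $0$, and the other signals have loading $\eta$. Write
$\psi_l=\psi_l(c_t;\theta)$.

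As $p\to\infty$, $\rhob$ tends to a limit of order $\eta^4$, and
$u_i\to b_i\eta(\frac12-3\eta^2)\psi_1$. Since $k$ is even in $\rho$, the limits of $\mathcal C$ and
$\mathcal S$ are smooth even functions of $\eta$. They have no term in $\eta^5$.

For the FDR we condition on the factor, as in \citet{sun2026}. Given $F=f$, by the Glivenko--Cantelli
theorem in each block, $\Ghat\to G+\Delta$ and $\pi_0\Ghat_0(t)\to\pi_0t+\eta^2tH$ uniformly. Here
\[
H=\frac{Q(c_t;yf,1-y^2)}t-1=\sum_{l\ge2\ \mathrm{even}}\frac{y^l\ell_l(t)\He_l(f)}{l!},\qquad
\Delta=\eta\Delta^{(1)}+\eta^2\Delta^{(2)}+\eta^3\Delta^{(3)}+\cdots.
\]
The function $H$ is even in $f$, while $\Delta^{(1)}=\frac12\psi_1f$ and $\Delta^{(3)}$ are odd. The odd
part of $\Delta^{(2)}$ is $\sum_{l\ \mathrm{odd}}(2^l-2)y^l\psi_l\He_l(f)/l!$.

We may restrict to $|f|\le\eta^{-1/2}$, since the other values have probability $o(\eta^6)$. Then $\Delta$
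is uniformly small, and so is $\partial_t\Delta$ near $\tstar$. By Lemma~\ref{lem:transversal}, the largest
root $\tau(\eta,f)$ of $G+\Delta=t/\alpha$ is simple and close to $\tstar$, and it is the limit of $\tau$. By
the implicit function theorem it is smooth in $\eta$, with derivatives bounded by polynomials in $|f|$. By
\eqref{eq:identity}, $\FDP\to\alpha\pi_0+\alpha\eta^2H(\tau(\eta,f),f)$. Lagrange inversion gives the Taylor
series of the last factor in $\eta$:
\[
H+\sum_{n\ge1}\frac1{n!}(\kappa\partial_t)^{n-1}\big[\kappa\,\partial_tH\,\Delta^n\big],\qquad
\text{evaluated at }t=\tstar .
\]
By parity, the mean of the coefficient of $\eta^3$ is
$\kappa\,\partial_t\E[\kappa\,\partial_tH\,\Delta^{(1)}\Delta^{(2)}]$. Since $\E[F\He_2(F)\He_3(F)]=6$, it
equals
\[
\tfrac32\,y^5\,\kappa\,(\kappa\ell_2'\psi_1\psi_3)'(\tstar)+O(y^7).
\]
As $\theta\to\infty$, $\tstar\to\alpha/(2-\alpha)$. The logarithmic derivative of $\kappa\ell_2'$ at $\tstar$
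stays bounded, while that of $\psi_1\psi_3$ diverges. So the display is nonzero for a large $\theta$ and a
small $y$. Fix these, and put $t_0=\tstar$.

Every limit point of $\FDR-\alpha\pi_0-\mathcal C-\mathcal S$ as $p\to\infty$ is now within $O(\eta^6)$ of a
polynomial in $\eta$ of degree exactly five. For small $\eta$ its absolute value is therefore at least a
constant times $\eta^5$. But $\nu=0$, and the limit of $\rhob^{\,q}$ is of order $\eta^{4q}=o(\eta^5)$.

\paragraph{Corollary~\ref{cor:sign}.}
Apply Theorem~\ref{thm:main} conditionally on $\theta$; here $\nu=0$. Signs and permutations do not change
$G$, and signs do not change $\mathcal C$. Since $\psi_1$ is odd in $\theta$, averaging over the signs turns
$\mathcal U(t)$ into $p^{-3}\sum_{i\in\Hnull}\sum_j\rho_{ij}^2\psi_1(c_t;\theta_j)^2$. So the mean of
$\mathcal S$ is $O(\rhob/p)=O(\rhob^2)$. Part (a) now follows from Lemma~\ref{lem:kernel}(b) and (c). For
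(b), if $i\ne j$, the mean of $\one\{i\in\Hnull\}k(\rho_{ij},\theta_j)$ over permutations is
$\pi_0\bar k(\rho_{ij})+O(\rho_{ij}^2/p)$.

\begin{thebibliography}{99}\small
\bibitem[Benjamini and Hochberg(1995)]{bh1995} Y.~Benjamini and Y.~Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B}, 57:289--300, 1995.
\bibitem[Benjamini and Yekutieli(2001)]{by2001} Y.~Benjamini and D.~Yekutieli. The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.}, 29:1165--1188, 2001.
\bibitem[Chen et~al.(2015)]{chen2015} W.-K. Chen, N.~Dafnis and G.~Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.}, 280:643--689, 2015.
\bibitem[Delattre and Roquain(2016)]{delattre2016} S.~Delattre and E.~Roquain. On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. \emph{Bernoulli}, 22:302--324, 2016.
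\bibitem[Dobriban(2026)]{dobriban2026} E.~Dobriban. The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208, 2026.
\bibitem[Efron(2007)]{efron2007} B.~Efron. Correlation and large-scale simultaneous significance testing. \emph{J. Amer. Statist. Assoc.}, 102:93--103, 2007.
\bibitem[Ferreira and Zwinderman(2006)]{ferreira2006} J.~A. Ferreira and A.~H. Zwinderman. On the Benjamini--Hochberg method. \emph{Ann. Statist.}, 34:1827--1849, 2006.
\bibitem[Fithian and Lei(2022)]{fithian2022} W.~Fithian and L.~Lei. Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.}, 50:3091--3118, 2022.
\bibitem[Ghosh and Sarkar(2026)]{ghosh2026} D.~Ghosh and S.~K. Sarkar. Further results on controlling the false discovery rate in two-sided Gaussian mean testing. arXiv:2608.21267, 2026.
\bibitem[Kiefer(1967)]{kiefer1967} J.~Kiefer. On Bahadur's representation of sample quantiles. \emph{Ann. Math. Statist.}, 38:1323--1342, 1967.
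\bibitem[Kluger and Owen(2021)]{kluger2021} D.~M. Kluger and A.~B. Owen. A central limit theorem for the Benjamini--Hochberg false discovery proportion under a factor model. arXiv:2104.08687, 2021.
\bibitem[Lei(2026)]{lei2026} L.~Lei. How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812, 2026.
\bibitem[Neuvial(2008)]{neuvial2008} P.~Neuvial. Asymptotic properties of false discovery rate controlling procedures under independence. \emph{Electron. J. Stat.}, 2:1065--1110, 2008.
\bibitem[Schwartzman and Lin(2011)]{schwartzman2011} A.~Schwartzman and X.~Lin. The effect of correlation in false discovery rate estimation. \emph{Biometrika}, 98:199--214, 2011.
\bibitem[Shang and Guo(2026)]{shang2026} Z.~Shang and W.~Guo. A dimension-free bound on the FDR of the Benjamini--Hochberg procedure under slowly decaying Gaussian correlations. arXiv:2611.32898, 2026.
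\bibitem[Storey et~al.(2004)]{storey2004} J.~D. Storey, J.~E. Taylor and D.~Siegmund. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B}, 66:187--205, 2004.
\bibitem[Sun(2026)]{sun2026} L.~Sun. Why the Benjamini--Hochberg procedure tolerates correlated noise, and when it does not. arXiv:2611.35461, 2026.
\bibitem[Wei(2026)]{wei2026} Z.~Wei. Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273, 2026.
\bibitem[Young(1936)]{young1936} L.~C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.}, 67:251--282, 1936.
\end{thebibliography}
\end{document}
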